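# Learning-based attacks on nonlinear Cyber-Physical Systems: A minimax law for hidden damage

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider man-in-the-middle attacks on a fully observed plant in $\mathbb R^M$ with Gaussian noise. The dynamics contain a Hölder term of non-integer order $s$ that is known to the detector but not to the attacker. The attacker reads and overwrites every signal, may use any strategy, and never has to stop learning. We show that a suitable random term of arbitrarily small amplitude limits what such an attacker can hide. If the control policy does not use this term and keeps an exponential moment of the state bounded, a sequential test certifies the $n$-step total of any prescribed bounded state cost to within $n^{(4s+M)/(4s+2M)}$, up to logarithmic factors. For fully actuated plants with a known linear part, and costs that penalize leaving the operating region, we determine the minimax hidden damage up to constants:
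$$\sqrt{n\log(1/\epsilon)}\,\big(n/J^{M/2}\big)^{s/(2s+M)}.$$
Here $\epsilon$ is the false alarm probability, at least polynomially small in $n$, and $J\ge1$ is the peak power of the controller's excitation, with $J^{M/2}$ polynomially smaller than $n$. The optimal attack switches at random between exploration and exploitation. Attacks that eavesdrop once and then stop learning are weaker by a power of $n$.

**Keywords:** Man-in-the-middle attack, Cyber-physical system, Physical-layer authentication, Nonparametric learning

## 1. Introduction

A man-in-the-middle (MITM) attacker who controls all sensors and actuators of a Cyber-Physical System (CPS), and knows its dynamics, cannot be detected: it can connect the controller to a simulator. The controller's only possible advantage is better knowledge of the plant. This advantage appears temporary, since the attacker can learn.

Rangi, Khojasteh and Franceschetti (2021) measured how long it lasts for linear plants. Their attacker eavesdrops for $L$ steps and then simulates an estimated model, and their bounds make the deception time proportional to $L\log(1/\epsilon)$. They left three questions among their future directions. What can an attacker gain by switching dynamically between exploration and exploitation? What happens for nonlinear plants? Can the system be rendered secure?

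We answer these questions for plants with Gaussian noise and an unknown Hölder nonlinearity. The guiding observation is that sensor readings carry information about the dynamics at the places where they claim to have been taken. A detector that knows the dynamics can check that this information is present, and the attacker can obtain it only by bringing the real plant to those places. As the attacker learns, the detector moves to finer spatial scales, so its advantage never runs out.

Our results are the following.

- First, a random nonlinearity of arbitrarily small amplitude forces every undetected attack to hide only a sublinear amount of any prescribed bounded cost (Theorem 1). The policy must keep an exponential moment of the state bounded and must not use the nonlinearity. No watermark, trusted sensor or trusted actuator is needed.
- Second, for fully actuated plants with a known linear part and a peak constraint on the excitation, we find the trade-off between horizon, false alarm probability and control cost, up to constants, in the range (5) below (Theorems 2 and 3). The upper bound holds against all attacks, and the matching attack succeeds against all admissible policies and detectors.
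- Finally, in the same setting, an attacker that learns only during an initial passive phase is detected polynomially sooner (Theorem 4).

These guarantees concern totals over time, and they do not authenticate individual readings. The proofs are collected in the appendices.

## 2. Related Work

Learning-based attacks were introduced by Khojasteh et al. (2021), who analyzed a variance test and also considered Gaussian-process learning for scalar nonlinear plants. Ziemann and Sandberg (2020) designed controllers that impede the attacker's learning. Rangi et al. (2021) allowed general detectors. Rani and Franceschetti (2026) studied finite Markov decision processes, including intermittent attacks that occupy a positive fraction of time. In these works on detection, the false readings are drawn from an estimated model, and the guarantees depend on its error. Here the attack is arbitrary and that error may tend to zero.

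Watermarking (Mo et al., 2015; Satchidanandan and Kumar, 2017) relies on an input that the attacker cannot read. Moving targets (Weerakkody and Sinopoli, 2015) rely on continually renewed secrets. Our attacker reads all inputs, and our plant is time-invariant. Bai et al. (2017) and Santi et al. (2027) bound the damage from actuator attacks when the observations are honest. The latter obtain a $\sqrt n$ law by random mixing, as in covert communication (Bash et al., 2013).

The closest mathematical work concerns sample amplification (Axelrod et al., 2020, 2024): turning $n$ i.i.d. samples into a larger, indistinguishable sample. Axelrod et al. (2024) add order $\sqrt{n/r_n}$ samples, where $r_n$ is the $\chi^2$ learning risk, by shuffling synthetic samples among real ones. They also prove a limit of order $n/\sqrt d$ for $d$-dimensional product models. Our exponent of $n$ is the one these results suggest, and our attack is a causal version of their shuffling. Their converse concerns data whose distribution the forger cannot influence, whereas our attacker steers the experiment. Our converse handles this adaptivity and certifies *where* the real samples were taken.

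The use of physical fine structure as a key goes back to Pappu et al. (2002). Our proofs borrow the change-of-measure view of authentication (Maurer, 2000), the second-moment method with random signs (Ingster and Suslina, 2003), Fourier quasi-interpolation (Strang and Fix, 1973), and exponential weighting over a net (Yang and Barron, 1999).

## 3. Problem Setup

The plant evolves as
$$X_{k+1}=F(X_k,\tilde U_k)+g(X_k)+W_k,\tag{1}$$
where $X_k\in\mathbb R^M$ and the $W_k$ are i.i.d. $\mathcal N(0,\sigma^2I_M)$. The measurable nominal dynamics $F$ and the variance $\sigma^2>0$ are public.

At time $k$ the attacker observes $X_k$ and sends a reading $Y_k$ to the controller. The controller answers with $U_k$. The attacker observes $U_k$ and applies $\tilde U_k$. We take $X_0=Y_0=0$. Without an attack, $Y_k=X_k$ and $\tilde U_k=U_k$. Both parties may use private randomness.

Fix a non-integer $s>0$ and $B>0$. Let $\mathcal G$ be the set of maps $g:\mathbb R^M\to\mathbb R^M$ whose partial derivatives of orders $0,\dots,\lfloor s\rfloor$ have norm at most $B$, and whose derivatives of order $\lfloor s\rfloor$ are $(s-\lfloor s\rfloor)$-Hölder with constant $B$. The function $g$ is drawn once from a public prior on $\mathcal G$, and probabilities include this draw.

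The controller has a *policy*, which produces $U_k$, and a *detector*, which knows $g$. A policy is *blind* if it depends on $g$ only through the readings. Our security results use blind policies. Some such restriction is necessary, since a policy that cancels $g(Y_k)$ exactly reveals the value the attacker needs. A blind policy may depend on $F$ in any way.

Our security results use the following prior $\Pi_*$. Fix a smooth $\psi$ supported in $(0,1)^M$ with $\int\psi^2=1$, let $e_1$ be the first coordinate vector, and set
$$g(x)=a_0\,e_1\sum_{i\ge0}2^{-is}\sum_{j\in\mathbb Z^M}\theta_{i,j}\,\psi(2^ix-j).\tag{2}$$
The $\theta_{i,j}$ are i.i.d. with density $p(t)=\cos^2(\pi t/2)$ on $[-1,1]$. The derivatives of order $m$ of level $i$ are $O(a_02^{i(m-s)})$. Summing over $i$ shows that $g\in\mathcal G$ for every sufficiently small $a_0>0$, and we fix any such $a_0$. The detector knows the coefficients. If it is given only $g$, it can draw them from their conditional law.

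We write
$$\beta=\frac{4s+M}{4s+2M}<1,\qquad \gamma=\frac{2s}{2s+M}.$$
Unless stated otherwise, positive constants $c,C,n_0$ depend only on $M,s,\sigma,B,\psi,a_0$ and the parameter $\eta$ below. They may change from line to line.

## 4. Learning based Attacks

An *attack* is any sequence of measurable rules that choose $Y_k$ and $\tilde U_k$ from the attacker's observations and private randomness. The attacker knows the prior, the policy and the detection rule, and has unlimited computing power. It may probe the plant, learn at all times, and change its behavior whenever it likes.

**Example 1.** The following heuristic explains the rates. Suppose the plant spreads its time over a ball of radius $R$, divided into $N\approx(R/h)^M$ cells of side $h$. The coefficients at scale $h$ are just learnable in $n$ steps when $h^{2s}n/N\approx1$. The detector can estimate them from the readings and compare with the truth. The total squared error is predictable to relative accuracy $N^{-1/2}$. If the real plant spends $H$ steps elsewhere, this error should grow by a fraction of order $H/n$. So we expect $H\lesssim n/\sqrt N\approx\sqrt n\,h^{-s}$.

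### 4.1 Performance Measures

**Definition 1.** The *alarm time* $\tau$ is a stopping time determined by $g$, the readings and the controller's randomness. We write $\mathbb P_0$ for probability without an attack and $\mathbb P$ for probability under the attack being considered. The *false alarm probability* up to time $n$ is $\mathbb P_0(\tau\le n)$.

An alarm shuts the plant down. For the analysis we let the loop continue as if there had been no alarm, which changes nothing before $\tau$.

**Definition 2.** A *damage function* is a Borel map $f:\mathbb R^M\to[0,1]$. The *hidden damage* is
$$H_n(f)=\sum_{k=0}^{n-1}\big(f(X_k)-f(Y_k)\big).\tag{3}$$

If $f$ indicates an unsafe set, $H_n(f)$ is the time spent there in excess of what was reported. It plays the role of the deception time for attacks that are not confined to one interval.

### 4.2 Main results

Our first theorem requires no actuation assumption and no change to the control policy.

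**Theorem 1.** *Let $g\sim\Pi_*$, let $F$ be arbitrary, and consider a blind policy with $\sup_k\mathbb E_0e^{\lambda\|X_k\|}<\infty$ for some $\lambda>0$. For every damage function $f$ and $0<\epsilon\le1/2$ there is a detector with $\mathbb P_0(\tau<\infty)\le\epsilon$ such that, for every attack,*
$$\mathbb P\Big(|H_n(f)|\le Cn^{\beta}\log^{(M+3)/2}(n/\epsilon)\ \text{ for all }2\le n<\tau\Big)\ge1-\epsilon .$$
*Moreover, almost surely, either $\tau<\infty$ or $H_n(f)/n\to0$. Here $C$ also depends on $\lambda$ and the moment bound.*

Since $g$ is bounded, the moment condition holds for any stabilizing linear feedback on a linear nominal plant. When the plant is stable and its actuators saturate, the guarantee extends to quadratic cost.

**Corollary 1.** *Let $g\sim\Pi_*$ and $F(x,u)=Ax+b(u)$, where $A$ has spectral radius less than one and $b$ is bounded. For every blind policy and $0<\epsilon\le1/2$ there is a detector with $\mathbb P_0(\tau<\infty)\le\epsilon$ such that, for every attack, almost surely either $\tau<\infty$ or*
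$$\limsup_{n\to\infty}\frac1n\sum_{k<n}\big(\|X_k\|^2-\|Y_k\|^2\big)\le0.$$

We next determine what the controller can buy with control effort. In Theorems 2–4 the plant is fully actuated, with a public matrix $A$, and the policy obeys a peak constraint for every history:
$$F(x,u)=Ax+u,\qquad U_k=-AY_k+\Gamma_k,\qquad\|\Gamma_k\|\le R.\tag{4}$$
The control cost is $J=R^2$. The *uniform policy* draws the $\Gamma_k$ independently and uniformly from the ball of radius $R$. We fix $\eta\in(0,1)$ and assume
$$n\ge n_0,\qquad 1\le R\le n^{(1-\eta)/M},\qquad n^{-1/\eta}\le\epsilon\le2^{-8}.\tag{5}$$
Define
$$\rho=\frac n{R^M},\qquad D=\sqrt{n\log(1/\epsilon)}\;\rho^{\,s/(2s+M)}.\tag{6}$$

**Theorem 2.** *Assume (4) and (5), let $g\sim\Pi_*$, and use the uniform policy. For every damage function $f$ there is a detector with $\mathbb P_0(\tau\le n)\le\epsilon$ such that, for every attack,*
$$\mathbb P\big(\tau>n,\ |H_n(f)|>CD\big)\le\epsilon.$$

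A matching attack needs some damage to be available. Fix $r_0$ with $\mathbb P(B+\|W_0\|>r_0)\le1/6$. Call $f$ *separating* if it vanishes on $\{\|x\|\le R+r_0\}$ and equals one on some closed ball of radius $r_0$. The indicator of $\{\|x\|>R'\}$ is separating for every $R'\ge R+r_0$.

**Theorem 3.** *Assume (4) and (5), and let $f$ be separating. There is an attack with the following property. For every prior on $\mathcal G$, every policy obeying (4), blind or not, and every detector with $\mathbb P_0(\tau\le n)\le\epsilon$,*
$$\mathbb P\big(\tau>n,\ H_n(f)\ge cD\big)\ge\tfrac12.$$

Thus, for separating $f$, the minimax hidden damage is $\Theta(D)$, simultaneously in $n$, $\epsilon$ and $J$. The prior $\Pi_*$ and the uniform policy are order optimal, even among policies that use $g$ to look for the attacker's mistakes. For instance, $M=3$ and $s=3/2$ give $D=n^{3/4}J^{-3/8}\sqrt{\log(1/\epsilon)}$. Taking $R=1$ shows that the exponent $\beta$ in Theorem 1 cannot be lowered.

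The attack in Theorem 3 relays the signals faithfully most of the time. At secret random times it seizes the plant, and then steers it back onto the reported trajectory. Our last theorem compares this with the two-phase pattern. Call an attack *two-phase with frozen learning* if it is passive up to a deterministic time $L$ and generates all later readings without further observations of the real plant.

**Theorem 4.** *Assume (4) and (5), let $g\sim\Pi_*$, and use the uniform policy. Let $T=\lceil C\rho^{\gamma}\log n\rceil$. There is a detector with $\mathbb P_0(\tau\le n)\le\epsilon$, which does not know $L$, such that every two-phase attack with frozen learning and $L+T\le n$ satisfies $\mathbb P(\tau\le L+T)\ge1-\epsilon$.*

Since $D/T\ge c\,n^{M/(4s+2M)}/\log n$, the switching attack gains a power of $n$ over these attacks.

## 5. Conclusions and Future Directions

A fixed, arbitrarily small random nonlinearity that the detector knows and the policy ignores can certify long-run state costs against an attacker with complete access to the loop. For fully actuated plants under a peak constraint, we found the order of the damage that can still be hidden.

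Several restrictions remain. The state is fully observed, the noise is Gaussian, and the detector knows $g$ exactly. It would be useful to know how much calibration data can replace exact knowledge. Other open questions are the trade-off under an average energy constraint, and whether sufficiently rough plants can also certify the order in which states were visited.

## Appendix A. A test for missing information

Throughout Appendices A and B, $g\sim\Pi_*$ and the policy is blind.

Fix a horizon $n$, a scale $h=2^{-i}$ and a finite nonempty set $\mathcal J\subset\mathbb Z^M$. *Cell $j$* is $h(j+[0,1)^M)$. Put
$$a=a_0h^s,\qquad \psi_j(x)=\psi(x/h-j),\qquad \theta=(\theta_{i,j})_{j\in\mathcal J}.$$
Condition on all other coefficients in (2) and absorb their contribution into $F$.

For a fixed attack and any $\vartheta\in\mathbb R^{\mathcal J}$, let $\mathbb E^\vartheta$ denote expectation over the transcript of all real and reported signals up to time $n$ when $\theta=\vartheta$. The rules of the attacker and the policy do not involve $\vartheta$, and the $\psi_j$ have disjoint supports. The likelihood ratio of the transcript with respect to $\vartheta=\mathbf 0$ is therefore
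$$\mathcal L_X(\vartheta)=\prod_{j\in\mathcal J}\exp\big(\vartheta_jS^X_j-\tfrac12\vartheta_j^2G^X_j\big),$$
where
$$S_j^X=\frac a{\sigma^2}\sum_{k<n}\psi_j(X_k)\,e_1^\top\big(X_{k+1}-F(X_k,\tilde U_k)\big),\qquad G^X_j=\frac{a^2}{\sigma^2}\sum_{k<n}\psi_j(X_k)^2.$$
Define $\mathcal L_Y,S^Y,G^Y$ in the same way from $(Y,U)$. Thus $G^X_j$ is the information actually produced in cell $j$, and $G^Y_j$ is the information claimed.

Fix numbers $u_j\ge0$. Let $Z_j$ be independent uniform signs, and put $\tilde\theta_j=\theta_j+u_jZ_j$. Holding the transcript fixed, and integrating $(\theta,Z)$ under their prior law, define
$$\Lambda(\vartheta)=\frac{\mathbb E_{\theta,Z}[\mathcal L_Y(\theta)\mid\tilde\theta=\vartheta]}{\mathcal L_Y(\vartheta)},\qquad \Xi=\mathbb E_Z\,\Lambda(\tilde\theta).$$
The statistic $\Xi$ is a function of $\theta$ and the reported signals, and it factors over the cells. The detector can compute it.

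**Proposition 1.** *(a) Under every attack,*
$$\mathbb E\Big[\Xi^{-1}\exp\Big(\tfrac12\sum_ju_j^2(G^Y_j-G^X_j)\Big)\Big]\le1.$$
*(b) For constants $\kappa_j\ge0$, let $E=\{G_j^Y\le\kappa_j\text{ for all }j\}$. Without an attack,*
$$\mathbb E_0[\Xi\,\mathbf 1_E]\le\exp\Big(\sum_ju_j^4\big(\tfrac12\kappa_j^2+10\kappa_j\big)\Big).$$

**Proof.** (a) Let $\mathcal R=\mathcal L_X/\mathcal L_Y$. Since $\log\mathcal R$ is quadratic,
$$\mathbb E_Z\log\frac{\mathcal R(\tilde\theta)}{\mathcal R(\theta)}=\tfrac12\sum_ju_j^2(G_j^Y-G_j^X).$$
Also $\mathbb E_Z\log\Lambda(\tilde\theta)\le\log\Xi$. By Jensen's inequality, the random variable in (a) is at most $\mathbb E_Z[\mathcal R(\tilde\theta)/(\mathcal R(\theta)\Lambda(\tilde\theta))]$. Changing measure by $\mathcal L_X(\theta)$ and then conditioning on $\tilde\theta$, the mean of this quantity is
$$\mathbb E^{\mathbf 0}\mathbb E_{\theta,Z}\Big[\mathcal L_Y(\theta)\frac{\mathcal R(\tilde\theta)}{\Lambda(\tilde\theta)}\Big]=\mathbb E^{\mathbf 0}\mathbb E_{\tilde\theta}\big[\mathcal L_Y(\tilde\theta)\mathcal R(\tilde\theta)\big]=\mathbb E_{\tilde\theta}\mathbb E^{\mathbf 0}\mathcal L_X(\tilde\theta)=1.$$

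(b) Now $\mathcal L_X=\mathcal L_Y=\mathcal L$, and we drop the labels $X,Y$. The same two steps give
$$\mathbb E_0[\Xi\mathbf 1_E]=\mathbb E_{\tilde\theta}\,\mathbb E^{\tilde\theta}\big[\Lambda(\tilde\theta)^2\mathbf 1_E\big].\tag{7}$$
Fix $\tilde\theta=\vartheta$ and let $\xi_j=S_j-\vartheta_jG_j$. For every vector $y$,
$$\frac{\mathcal L(\vartheta-y)}{\mathcal L(\vartheta)}=\prod_j\exp\big(-y_j\xi_j-\tfrac12y_j^2G_j\big).$$
The $G_j$ are random, so we pad them to the constants $\kappa_j$. On $E$, take conditionally independent $N_j\sim\mathcal N(0,\kappa_j-G_j)$. Then
$$\Lambda(\vartheta)=\mathbb E_N\mathbb E_{Z\mid\vartheta}\prod_j\exp\big(-u_jZ_j(\xi_j+N_j)-\tfrac12u_j^2\kappa_j\big).$$
Let $Z'$ be a conditionally independent copy of $Z$ given $\tilde\theta=\vartheta$, and put $y_j=u_j(Z_j+Z_j')$. Apply Jensen's inequality to $\mathbb E_N$, expand the square, and integrate out $N$. Since $\frac12y_j^2-u_j^2=u_j^2Z_jZ_j'$, we get on $E$
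$$\Lambda(\vartheta)^2\le\mathbb E_{Z,Z'\mid\vartheta}\Big[\frac{\mathcal L(\vartheta-y)}{\mathcal L(\vartheta)}\exp\Big(\sum_ju_j^2\kappa_jZ_jZ_j'\Big)\Big].$$
The likelihood ratio has $\mathbb E^\vartheta$-mean one. The triples $(\tilde\theta_j,Z_j,Z_j')$ are independent over $j$. Hence (7) is at most
$$\prod_j\big(\cosh(u_j^2\kappa_j)+\mathbb E[Z_jZ_j']\sinh(u_j^2\kappa_j)\big).$$
With $p_\pm(t)=p(t\pm u_j)$,
$$\mathbb E[Z_jZ'_j]=\frac12\int\frac{(p_--p_+)^2}{p_-+p_+}\le\int(\sqrt{p_-}-\sqrt{p_+})^2\le4u_j^2\int\big((\sqrt p)'\big)^2=\pi^2u_j^2.$$
Finally, $\cosh x+z\sinh x\le\exp(x^2/2+zx)$ for $x,z\ge0$, and $\pi^2<10$. $\square$

## Appendix B. From information to damage

Proposition 1 controls sums of the form $\sum_jv_j\psi_j^2$ along the trajectory. The next lemma shows that, after smoothing by the plant noise, such sums represent every bounded function.

**Lemma 1.** *There is $C_0\ge1$ with the following property. For each $h\in(0,1]$ there is a linear map $w\mapsto(w_j)_{j\in\mathbb Z^M}$ on bounded Borel functions such that $|w_j|\le C_0\|w\|_\infty$, the constant function $1$ has all coefficients equal to $1$, and $q=\sum_jw_j\psi_j^2$ satisfies, for every $r>0$,*
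$$\sup_x\big|\mathbb E(q-w)(x+W_0)\big|\le C_rh^r\|w\|_\infty .$$

**Proof.** Rescale so that the cells have side one and the noise has standard deviation $\sigma/h$. Write $\hat\varphi(\omega)=\int\varphi(x)e^{\mathrm i\omega\cdot x}dx$. Since $\widehat{\psi^2}(0)=1$, we can choose $\omega_0\in(0,1)$ such that $\widehat{\psi^2}$ has no zero on $\|\omega\|\le2\omega_0$. Let $\chi$ be a smooth, real, even cutoff supported in that ball and equal to one on $\|\omega\|\le\omega_0$.

Let $K$ be the real Schwartz function with $\hat K=\chi/\widehat{\psi^2}$. Set $w_j=\int w(y)K(j-y)dy$ and $C_0=\|K\|_1$. The first two claims follow, since $\int K=1$.

For integrable $\varphi$ we have $\int q\varphi=\int w\,\mathcal Q\varphi$, where
$$\mathcal Q\varphi(y)=\sum_j\Big(\int\varphi\psi_j^2\Big)K(j-y),\qquad\|\mathcal Q\varphi\|_1\le C\|\varphi\|_1.$$
For $\|\omega\|\le\omega_0$, Poisson summation gives
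$$\mathcal Qe^{\mathrm i\omega\cdot y}=\widehat{\psi^2}(\omega)\hat K(\omega)e^{\mathrm i\omega\cdot y}=e^{\mathrm i\omega\cdot y},$$
because $\hat K(\omega+2\pi l)=0$ for all nonzero $l\in\mathbb Z^M$. So $\mathcal Q$ fixes every Schwartz function with spectrum in $\|\omega\|\le\omega_0$.

Let $\varphi$ be a translate of the noise density. Split it as $\varphi_1+\varphi_2$ with $\hat\varphi_1(\omega)=\hat\varphi(\omega)\chi(2\omega)$, so that $\mathcal Q\varphi_1=\varphi_1$. Up to translation, $\varphi_2$ has transform $e^{-\sigma^2\|\omega\|^2/(2h^2)}(1-\chi(2\omega))$, whose Schwartz seminorms are all $O(h^r)$. Thus $\|\varphi_2\|_1\le C_rh^r$, and
$$\Big|\int(q-w)\varphi\Big|\le\|w\|_\infty\|\mathcal Q\varphi_2-\varphi_2\|_1\le C_rh^r\|w\|_\infty.\qquad\square$$

**Proposition 2.** *Let $0<\epsilon\le1/2$ and $r>0$, and let $m_j>0$ be constants. Suppose that, with $\mathbb P_0$-probability at least $1-\epsilon$, all of $Y_0,\dots,Y_{n-1}$ lie in cells of $\mathcal J$ and each cell $j$ contains at most $m_j$ of them. For every damage function $f$ there is a test at time $n$ with false alarm probability at most $5\epsilon$ such that, under every attack, with probability at least $1-4\epsilon$, either the test raises an alarm or*
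$$|H_n(f)|\le C\sqrt{\log(1/\epsilon)\sum_{j\in\mathcal J}\big(m_j^2+h^{-2s}m_j\big)}+C_rnh^r.\tag{8}$$

**Proof.** Apply Lemma 1 to $w=(C_0-f)/(2C_0)$. Its coefficients lie in $[0,1]$, and $|q-w|\le C$. Under any attack, $X_{k+1}$ is a function of $g$ and the past plus fresh Gaussian noise. Lemma 1 and Azuma's inequality therefore give, with probability at least $1-\epsilon$,
$$\Big|\sum_{k<n}(q-w)(X_k)\Big|\le\Delta:=C\sqrt{n\log(1/\epsilon)}+C_rnh^r.\tag{9}$$
Set
$$\kappa_j=\frac{a^2\|\psi\|_\infty^2m_j}{\sigma^2},\qquad V=\sum_{j\in\mathcal J}\big(\tfrac12\kappa_j^2+10\kappa_j\big),\qquad u_j^2=w_j\sqrt{\frac{\log(1/\epsilon)}V}.$$
Raise an alarm in any of three cases:

1. the readings violate the stated cell counts;
2. $\Xi>\epsilon^{-2}$;
3. the inequality in (9) fails with $Y$ in place of $X$.

Proposition 1(b) gives $\mathbb E_0[\Xi\mathbf 1_E]\le1/\epsilon$. So each case adds at most $\epsilon$ to the false alarm probability.

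Under an attack, Proposition 1(a) and Markov's inequality show that $\exp(\frac12\sum_ju_j^2(G_j^Y-G_j^X))\le\Xi/\epsilon$ with probability at least $1-\epsilon$. If there is also no alarm, then
$$\sum_{j\in\mathcal J}w_j(G^Y_j-G^X_j)\le6\sqrt{V\log(1/\epsilon)}.$$
The readings all lie in cells of $\mathcal J$, and real visits to other cells contribute nonnegatively to $\sum_kq(X_k)$. Together with (9) and the third check, this gives
$$\frac{H_n(f)}{2C_0}\le\sum_{k<n}\big(q(Y_k)-q(X_k)\big)+2\Delta\le\frac{6\sigma^2}{a^2}\sqrt{V\log(1/\epsilon)}+2\Delta.$$
Since $V/a^4\le C\sum_j(m_j^2+h^{-2s}m_j)$ and $\sum_jm_j\ge n$, this is the upper half of (8). For the lower half, repeat the second and third checks with $w=(C_0+f)/(2C_0)$. $\square$

We will choose the counts as follows. Suppose that, without an attack, $Y_{k+1}$ falls in cell $j$ with conditional probability at most $\mu_j$ given $g$ and $Y_{0:k}$. The number of visits $\nu_j$ then satisfies $\mathbb E_0e^{\nu_j}\le e^{1+2n\mu_j}$. Hence, with probability at least $1-\epsilon/2$, all $j\in\mathcal J$ satisfy
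$$\nu_j\le m_j:=1+2n\mu_j+\log(2|\mathcal J|/\epsilon).\tag{10}$$

## Appendix C. Proof of Theorem 1 and Corollary 1

**Proof of Theorem 1.** At each time $n\ge2$, run the test of Proposition 2 with $\epsilon_n=\epsilon/(5n^2)$ and a dyadic $h\le1$ satisfying $h\asymp n^{-1/(2s+M)}$. Write $l=\log(n/\epsilon)$.

Let $\mathcal J$ index the cells meeting the ball of radius $Cl$. By the moment condition, all readings lie in this ball with $\mathbb P_0$-probability at least $1-\epsilon_n/2$. We have $|\mathcal J|\le Cl^Mh^{-M}$.

The noise density is bounded, so we may take $\mu_j=Ch^M$. Then (10) gives $m_j\le Ch^{-2s}l$. With $r=2s+M$, the right side of (8) is at most
$$C\sqrt{l^{M+3}h^{-M-4s}}\le Cn^\beta l^{(M+3)/2}.$$
Let $\tau$ be the first time a test raises an alarm. Since $\sum_{n\ge2}5\epsilon_n\le\epsilon$, union bounds give both probability claims. The Borel–Cantelli lemma gives the almost sure claim. $\square$

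**Proof of Corollary 1.** Under any attack, or none, $\|X_k\|\le C+C\sum_{t<k}\alpha^{k-t}\|W_t\|$ for some $\alpha<1$, with constants depending on $A$ and $b$. This gives the moment condition of Theorem 1. By Jensen's inequality and the strong law, it also gives $\limsup_n n^{-1}\sum_{k<n}\|X_k\|^4\le C$ almost surely.

For each integer $m\ge1$, run the detector of Theorem 1 for $f_m(x)=\min(1,\|x\|^2/m)$ at level $\epsilon2^{-m}$, and stop at the first alarm. We have
$$\sum_{k<n}\big(\|X_k\|^2-\|Y_k\|^2\big)\le mH_n(f_m)+\frac1m\sum_{k<n}\|X_k\|^4.$$
On $\{\tau=\infty\}$, divide by $n$, let $n\to\infty$, and then let $m\to\infty$. $\square$

## Appendix D. Proof of Theorem 2

Choose a dyadic $h\le1$ with $h\asymp\rho^{-1/(2s+M)}$. Then
$$\rho h^M\asymp h^{-2s}\asymp\rho^\gamma,\qquad(R/h)^M\asymp nh^{2s},\qquad h\le Cn^{-\eta/(2s+M)}.\tag{11}$$
Without an attack, $Y_{k+1}=g(Y_k)+\Gamma_k+W_k$. Its conditional density at $x$ is at most $CR^{-M}\exp(-c(\|x\|-R)_+^2)$. We may therefore choose the $\mu_j$ so that $\max_j\mu_j\le C(h/R)^M$ and $\sum_j\mu_j\le C$.

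Let $\mathcal J$ index the cells meeting the ball of radius $R+C\sqrt{\log n}$. By (5), this ball contains all readings with $\mathbb P_0$-probability at least $1-\epsilon/10$. Moreover, $|\mathcal J|\le Cnh^{2s}(\log n)^{M/2}$.

Use (10) at level $\epsilon/5$. Since $h^{-2s}$ is at least a fixed power of $n$, up to a constant,
$$\max_jm_j\le Ch^{-2s},\qquad\sum_jm_j\le Cn+C|\mathcal J|\log n\le Cn.$$
Apply Proposition 2 at level $\epsilon/5$ with $r=(2s+M)/\eta$. The right side of (8) is at most $C\sqrt{n\log(1/\epsilon)}\,h^{-s}\le CD$. $\square$

## Appendix E. Proof of Theorem 3

We prove a stronger statement, in which the malicious inputs are unrestricted.

**Proposition 3.** *Let $F(x,u)=Ax+u$, $R\ge1$, $0<\delta\le1/2$, and let $\ell\ge1$ be an integer. There is an attack that divides time into blocks of $\ell+2$ steps and, independently with probability $\delta$ in each complete block, applies $\ell$ consecutive inputs of its choice. For every $g\in\mathcal G$, every policy obeying (4), and every value of the controller's randomness, the laws of $Y_{0:n}$ with and without the attack satisfy*
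$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P_0)\le C_\ell\,\delta^2n\rho^{-\gamma}.$$

**Proof.** Fix $g$ and the controller's randomness, so that $\Gamma_k$ is a function of the readings. The attacker recovers it as $U_k+AY_k$. Constants may depend on $\ell$.

Number the times within a block $0,\dots,\ell+2$. Each block will start and end with $X=Y$. A block is *hijacked* with probability $\delta$. Otherwise it is *honest*, and the attacker relays the signals. It also relays them in any incomplete final block.

*Step 1: learning.* For $1\le k\le\ell+1$, define
$$i_k(x)=\Big\lfloor\sum_{t=1}^{k-1}\|Y_t-\Gamma_{t-1}\|+\|x-\Gamma_{k-1}\|\Big\rfloor,\qquad I_k=i_k(Y_k).$$
The attacker keeps one learner for each pair $(k,i)$. That learner receives the sample $(x,y)=(Y_k,Y_{k+1}-\Gamma_k)$ from each honest block with $I_k=i$. For these samples $\|x\|\le R+i+1$ and $y=g(x)+W_k$. The noise $W_k$ is independent of the past, which determines both $x$ and whether the sample is included. By Gaussian tails, the expected number of samples is at most $n_i=Cne^{-ci^2}$.

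We use the Kolmogorov–Tikhomirov bound (van der Vaart and Wellner, 1996, Theorem 2.7.1). It says that on a ball of radius $t\ge1$, and for every $\zeta>0$, the class $\mathcal G$ has a sup-norm $\zeta$-net of log-cardinality at most $Ct^M\zeta^{-M/s}$.

Put $V_i=(R+i+1)^M$ and $\zeta_i=(V_i/n_i)^{s/(2s+M)}$. Learner $(k,i)$ uses such a $\zeta_i$-net $\mathcal G_i\subset\mathcal G$ on the ball of radius $R+i+1$. It predicts with the average of the $g'\in\mathcal G_i$ under normalized weights
$$\omega_{g'}\propto\exp\Big(-\frac1{4\sigma^2}\sum_{\text{past samples}}\|y-g'(x)\|^2\Big).$$
Consider the potential
$$\Phi=\log\sum_{g'\in\mathcal G_i}\exp\Big(-\frac1{4\sigma^2}\sum_{\text{past samples}}\big(\|y-g'(x)\|^2-\|y-g(x)\|^2\big)\Big).$$
By Jensen's inequality and Gaussian integration, a new sample at $x$ changes $\Phi$ in conditional mean by at most
$$\log\sum_{g'}\omega_{g'}e^{-\|g'(x)-g(x)\|^2/(8\sigma^2)}\le-c\,\Big\|\sum_{g'}\omega_{g'}g'(x)-g(x)\Big\|^2.$$
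Here we used $\|g'(x)-g(x)\|\le2B$ and convexity. The initial potential is $\log|\mathcal G_i|$. Keeping only the net point closest to $g$ shows that the final potential has mean at least $-n_i\zeta_i^2/(4\sigma^2)$. So the learner's expected total squared error on its samples is at most
$$C\big(\log|\mathcal G_i|+n_i\zeta_i^2\big)\le CV_i^\gamma n_i^{1-\gamma}.$$

Let $\hat g_k(x)$ be the current prediction at $x$ of learner $(k,i_k(x))$, and let $d_k=\hat g_k-g$. Note that $\|\hat g_k\|\le B$. Since $n_i$ has Gaussian decay in $i$, summing over the learners gives, for any fixed $C_1$,
$$\mathbb E\sum_{\text{honest blocks}}\ \sum_{k=1}^{\ell+1}e^{C_1I_k}\|d_k(Y_k)\|^2\le CR^{M\gamma}n^{1-\gamma}=Cn\rho^{-\gamma}.\tag{12}$$

*Step 2: a hijacked block.* The attacker proceeds as follows.

- At times $0,\dots,\ell-1$ it applies the inputs of its choice.
- It reports $Y_1=X_1-\tilde U_0+U_0$. This has exactly the honest law, because $X_0=Y_0$.
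- For $1\le k\le\ell$ it reports $Y_{k+1}=\Gamma_k+\hat g_k(Y_k)+\tilde W_k$, where $\tilde W_k$ is private $\mathcal N(0,\sigma^2I_M)$ noise.
- At time $\ell$ it brings the plant back with $\tilde U_\ell=-AX_\ell+\Gamma_\ell$.
- At time $k=\ell+1$ it applies $\tilde U_k=-AX_k-\hat g_k(X_k)+\Gamma_k+\hat g_k(Y_k)$, and then reports $Y_{\ell+2}=X_{\ell+2}$.

For $1\le k\le\ell+1$, the conditional law of $Y_{k+1}$ is thus $\mathcal N(\Gamma_k+g(Y_k)+b_k,\sigma^2I_M)$, where
$$b_k=d_k(Y_k)\quad(k\le\ell),\qquad b_{\ell+1}=d_{\ell+1}(Y_{\ell+1})-d_{\ell+1}(X_{\ell+1}).$$
In particular, $\|b_k\|\le4B$.

*Step 3: divergence of one block.* Condition on the entire history before the block. Let $P$ and $Q$ be the laws of its readings when it is honest and hijacked, respectively.

Let $\bar Q$ be the joint law, in a hijacked block, of the readings, the hidden states $X_{1:\ell+1}$ and the freely chosen inputs. Obtain $\bar P$ by setting every $b_k$ to zero and keeping all other conditional laws. The readings have law $P$ under $\bar P$. The density $d\bar Q/d\bar P$ is $\Psi_{\ell+2}$, where
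$$\Psi_k=\prod_{t=1}^{k-1}\exp\Big(\frac{\langle b_t,\,Y_{t+1}-\Gamma_t-g(Y_t)\rangle}{\sigma^2}-\frac{\|b_t\|^2}{2\sigma^2}\Big)\le Ce^{CI_k}.$$
Under $\bar P$, the conditional mean of $\Psi_{k+1}^2$ given the history up to time $k$ is $\Psi_k^2e^{\|b_k\|^2/\sigma^2}$. Data processing and telescoping yield
$$\chi^2(Q\|P)\le\mathbb E_{\bar P}\Psi_{\ell+2}^2-1\le C\sum_{k=1}^{\ell+1}\mathbb E_{\bar P}\big[\Psi_k^2\|b_k\|^2\big].$$

It remains to treat the error at the hidden state $X_{\ell+1}$. Given the history up to time $\ell$, the function $d_{\ell+1}$ is fixed. Under $\bar P$, the variables $X_{\ell+1}$ and $Y_{\ell+1}$ are then independent Gaussians with covariance $\sigma^2I_M$ and means within $B$ of $\Gamma_\ell$. The ratio of their densities at $x$ is at most $Ce^{C\|x-\Gamma_\ell\|}$. Therefore
$$\begin{aligned}\mathbb E_{\bar P}\big[\Psi_{\ell+1}^2\|d_{\ell+1}(X_{\ell+1})\|^2\big]&\le C\,\mathbb E_{\bar P}\big[\Psi_\ell^2\|d_{\ell+1}(X_{\ell+1})\|^2\big]\\&\le C\,\mathbb E_P\big[e^{CI_{\ell+1}}\|d_{\ell+1}(Y_{\ell+1})\|^2\big].\end{aligned}$$
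Combining these bounds, for a suitable $C_1$,
$$\chi^2(Q\|P)\le C\sum_{k=1}^{\ell+1}\mathbb E_P\big[e^{C_1I_k}\|d_k(Y_k)\|^2\big].\tag{13}$$

*Step 4: mixing.* Given the entire past, the readings of a block have law $(1-\delta)P+\delta Q$, and
$$\mathrm{KL}\big((1-\delta)P+\delta Q\,\|\,P\big)\le\delta^2\chi^2(Q\|P).$$
The law $P$ depends on the past only through the readings. By the chain rule and convexity, the total divergence is at most $\delta^2\sum_{\text{blocks}}\mathbb E\chi^2(Q\|P)$. Each block is honest with probability at least $1/2$, independently of its past. So (12) and (13) bound this by $C\delta^2n\rho^{-\gamma}$. $\square$

**Proof of Theorem 3.** Take $\ell=1$ and $\delta=c_1D/n$, so that $\delta^2n\rho^{-\gamma}=c_1^2\log(1/\epsilon)$. Since $n\rho^{-\gamma}\ge n^{1-\gamma}$, condition (5) ensures $\delta\le1/2$. For small $c_1$, Proposition 3 bounds the divergence by $\frac18\log(1/\epsilon)$. By averaging, the same bound holds for the joint law of $g$, the controller's randomness and the readings. Data processing gives
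$$\mathbb P(\tau\le n)\log(1/\epsilon)-\log2\le\tfrac18\log(1/\epsilon).$$
Since $\epsilon\le2^{-8}$, it follows that $\mathbb P(\tau\le n)\le1/4$.

Let $x_*$ be the center of a ball of radius $r_0$ on which $f=1$. In each hijacked block use $\tilde U_0=x_*-AX_0$. Then $f(X_1)=1$ with conditional probability at least $5/6$. Each of $f(Y_1)$ and $f(Y_2)$ is nonzero with conditional probability at most $1/6$.

Hence each of the $m=\lfloor n/3\rfloor$ blocks contributes to $H_n(f)$ a term with conditional mean at least $\delta/2$ and conditional variance at most $4\delta$. Chebyshev's inequality for the centered martingale gives
$$\mathbb P\big(H_n(f)<\delta m/4\big)\le\frac{64}{\delta m}\le\frac14$$
for $n\ge n_0$, because $\delta m\ge cD\ge c\sqrt n$. A union bound completes the proof. $\square$

## Appendix F. Proof of Theorem 4

Choose $h$ as in (11). Let $\mathcal J$ index the cells contained in the ball of radius $R$, so that $N:=|\mathcal J|\asymp(R/h)^M\asymp a^2n$. Use the notation and conditioning of Appendix A.

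For each $L\le n-T$, the detector performs the following test at time $L+T$. It draws $\lceil1/\epsilon\rceil$ independent decoys from the no-attack posterior of $\theta$ given the signals up to time $L$. It raises an alarm unless $\theta$ gives the next $T$ readings a strictly larger likelihood than every decoy does.

*Detection.* Under a two-phase attack with frozen learning and this $L$, the true $\theta$ and the decoys are exchangeable given all the reported signals. The test is therefore passed with probability at most $\epsilon$.

*False alarms.* Fix $L$ and one decoy $\theta'$. We first show that $\theta'$ is far from $\theta$. Consider the reference law in which the data up to time $L$ are generated with coefficients $\mathbf 0$, and $\theta'$ is drawn from these data by the same rule. Under this law $\theta$ and $\theta'$ are independent. Since $p\le1$, the event $\|\theta-\theta'\|^2<c_2N$ has reference probability at most the volume of the corresponding ball, which is at most $(2\pi ec_2)^{N/2}$.

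The true law has density $\mathcal L(\theta)$, computed up to time $L$, with respect to the reference law. Moreover,
$$\mathbb E^{\mathbf 0}\mathcal L(\theta)^2=\mathbb E^{\mathbf 0}\Big[\mathcal L(2\theta)\exp\Big(\sum_j\theta_j^2G_j\Big)\Big]\le e^{Ca^2n}\le e^{CN}.$$
For small $c_2$, the Cauchy–Schwarz inequality gives $\mathbb P_0(\|\theta-\theta'\|^2<c_2N)\le e^{-N}$.

Now condition on the data up to time $L$ and on a pair with $\|\theta-\theta'\|^2\ge c_2N$. Put $d=a\sum_j(\theta'_j-\theta_j)\psi_j$. On the ball of radius $R$, each new reading has conditional density at least $cR^{-M}$. So for $k>L$, the variable $d(Y_k)^2$ is at most $Ca^2$ and has conditional mean at least $cR^{-M}h^Ma^2N\ge ca^2$. By Azuma's inequality,
$$\Sigma:=\sum_{k=L}^{L+T-1}d(Y_k)^2\ge ca^2T$$
except with probability $e^{-cT}$.

Let $\Psi$ be the likelihood ratio of $\theta'$ to $\theta$ on the test window. Gaussian integration gives $\mathbb E_0[\sqrt\Psi\,e^{\Sigma/(8\sigma^2)}]=1$. Removing the conditioning,
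$$\mathbb P_0(\Psi\ge1)\le e^{-N}+e^{-cT}+e^{-ca^2T}.$$
By (5) and (11), $N$ is at least a constant times a fixed power of $n$, and $a^{-2}\asymp\rho^\gamma$. Take the constant in $T=\lceil C\rho^\gamma\log n\rceil$ large enough. A union bound over the decoys and the at most $n$ values of $L$ then gives $\mathbb P_0(\tau\le n)\le\epsilon$. $\square$
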